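\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Hs}{\mathsf H}
\newcommand{\Es}{\mathsf E}
\newcommand{\Vs}{\mathsf V}
\newcommand{\cC}{\mathcal C}
\newcommand{\R}{\mathbb R}
\newcommand{\Ee}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
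\newcommand{\dd}{\mathrm d}

\title{Optimal Mesh-Independent Convergence of the Euler Sampler\\
in Functional Flow Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A functional flow matching model produces a random function by integrating a
velocity field on a finite mesh, in the simplest case by explicit Euler steps.
Can the number $N$ of steps be chosen independently of the mesh, and how fast
does the error then decrease? We answer these questions for an independent
Gaussian source, with no Lipschitz, density, or log-concavity assumption.
Mesh-independent convergence on a regularity space is possible if and only if
that space lies in the Cameron--Martin space of the source. Before the
endpoint, a Cameron--Martin second moment gives total variation error $O(1/N)$
with an explicit constant. At the endpoint, consider any law on a set whose
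Cameron--Martin widths decay like $n^{-r}$ with $r>1/p$. On a suitably graded
time grid, the Euler sampler with the population velocity has $p$-Wasserstein
error $N^{-1/p}$, up to logarithms, uniformly over all meshes. No time grid
improves this exponent, even for a law with two atoms. The uniform time grid
attains it for $p=2$ when $r\ge3/2$. The proof combines a one-sided density
bound for a single step, an energy inequality that holds for all step sizes,
and a transport argument that repairs misplaced mass locally.
\end{abstract}

\section{Introduction}

Functional flow matching \cite{kerrigan} carries a Gaussian random function
$X_0$ to a sample from a data law along an ODE. A computer solves this ODE on a
mesh, with finitely many time steps. The function-space formulation is useful
to the extent that refining the mesh does not force more steps. We determine
when the explicit Euler method has this property and find its rate of
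convergence.

Let $X_1$ be an independent data sample, let $X_t=(1-t)X_0+tX_1$, and let $A_m$
be the finite-rank map that represents a function on mesh $m$. The sampler is
\begin{equation}\label{eq:euler}
 \widehat X_{j+1}=\widehat X_j+(t_{j+1}-t_j)\,v_m^\star(t_j,\widehat X_j),
 \qquad
 v_m^\star(t,x)=\Ee[A_m(X_1-X_0)\mid A_mX_t=x].
\end{equation}
Shikhman \cite{shikhman} proves that the fields $v_m^\star$ converge as the
mesh is refined. The end-to-end bound of that paper takes the solver error as
a hypothesis and is exponential in a mesh-uniform Lipschitz constant. Its
explicit sampling rate concerns data that are a fixed multiple of the source,
and independent endpoints are left for future work.

Lipschitz estimates say little about independent endpoints. If the data have
Cameron--Martin norm at most $B$, Gr\"onwall's inequality produces the factor
$\exp(B^2s^2/2)$, where $s=t/(1-t)$. This yields only a logarithmic rate at
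$t=1$. Total variation estimates avoid the exponential, but they grow with the
number of modes that the noise no longer hides. For random functions this
number tends to infinity as $t\to1$. The last steps of the sampler must
therefore be controlled without knowing that its law is close to the intended
one in total variation.

\subsection{Contributions}

\begin{enumerate}[leftmargin=2.1em,itemsep=2pt]
\item \textbf{The optimal rate at the endpoint.}
Suppose that the data lie in a set whose Kolmogorov widths in the
Cameron--Martin norm are $O(n^{-r})$. On the grid $t_j=1-(1-j/N)^\rho$,
Theorem~\ref{thm:endpoint} gives
\[
 \sup_m W_p\bigl(\Law(\widehat X_N),\Law(A_mX_1)\bigr)
 \le C(\log N)^3N^{-\min\{1/p,\lambda\}},
 \qquad \lambda=\frac{2r\rho}{2r+1+2\rho}.
\]
Here $\lambda\to r$ as $\rho\to\infty$. The exponent $1/p$ cannot be improved
on any grid (Proposition~\ref{prop:two-point}). Thus, when $r>1/p$, the worst
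law on the whole infinite-dimensional class has the same exponent as a law
with two atoms.
\item \textbf{A necessary and sufficient condition.}
Mesh-independent convergence on a regularity space is equivalent to inclusion
of that space in the Cameron--Martin space (Theorem~\ref{thm:equivalence}).
For Hilbert regularity spaces, convergence at $t=1$ on the grids above,
uniformly over the unit ball, further requires a compact inclusion
(Proposition~\ref{prop:compact}).
\item \textbf{An error bound with no stability constant.}
Before the endpoint, the total variation error is bounded by an explicit sum
of Bayes denoising risks (Theorem~\ref{thm:tv}). Only a second moment is
needed. A learned field adds a term linear in its $H^1$ error
(Corollary~\ref{cor:learned}).
\end{enumerate}

\section{Related Work}

Scheme \eqref{eq:euler} is the basic sampler of flow matching and rectified
flow \cite{lipman,liu}. After a change of variables it is DDIM \cite{ddim}.
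The Cameron--Martin condition is a familiar sufficient hypothesis for defining
generative models on function space \cite{kerrigan,lim,pidstrigach}. The
continuum marginals are preserved without it \cite{zhangscott,shikhman}, so
its necessity here is a statement about discretization. Dimension-independent
Wasserstein estimates for function-space models are given in
\cite{pidstrigach,shikhman} under Lipschitz hypotheses.

In $\R^d$, the closest results are total variation bounds for DDIM. Up to
logarithms, they have order $d/N$ \cite{lwcc}, or $k/N$ for an intrinsic
dimension $k$ defined by covering numbers at a polynomially small radius
\cite{liang,tang}. Non-Gaussian sources are treated in \cite{zhou}. For a
Sobolev ball, $k$ itself grows like a power of $N$, so these bounds do not give
the rates above. Sharp Wasserstein rates under structural assumptions that
make the velocity regular are proved in \cite{stephanovitch}. Other algorithms,
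based on collocation or randomized correctors, need fewer evaluations than the
Euler method and also avoid the ambient dimension \cite{gatmiry,ccdr,settling}.
Our subject is the unmodified Euler scheme. We know of no earlier optimal
mesh-independent rate for it on an infinite-dimensional class of arbitrary
laws.

Several ingredients have precedents. We follow \cite{lwcc,liang,liyan} in
tracking a density ratio through one step, and a one-sided treatment of that
ratio appears in \cite{liyan}. Telescoping the Bayes risk comes from stochastic
localization \cite{elalaoui,benton}. Our energy inequality adapts the
free-energy view of the EM algorithm \cite{neal}, and its noise term is
estimated as in information-theoretic proofs of posterior contraction
\cite{tzhang}. Power grids are standard in practice \cite{karras}.

\section{Setting and notation}

Throughout, $\Hs$ is a separable real Hilbert space. The distance $W_p$ refers
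to its norm unless stated otherwise, and
$\TV(\mu,\mu')=\sup_A|\mu(A)-\mu'(A)|$.

\subsection{The source and the observations}

\begin{assumption}[Independent Gaussian source]\label{ass:source}
The source is $X_0\sim\mathcal N(0,\cC)$, with $\cC$ injective and trace class.
The data $X_1\sim\mu_1$ are independent of $X_0$ and square integrable. The
operators $A_m\in\mathcal L(\Hs)$ have finite-dimensional ranges $\Hs_m$, and
$A_mx\to x$ for each $x\in\Hs$.
\end{assumption}

This assumption is in force everywhere. The observations need not be nested.
Point sensors are included by choosing for $\Hs$ a Sobolev space on which
evaluation is continuous. Put $C_A=\sup_m\norm{A_m}<\infty$ and
$\mu_t^m=\Law(A_mX_t)$. The Cameron--Martin space is $\Es=\cC^{1/2}\Hs$, with
$\norm x_\Es=\norm{\cC^{-1/2}x}_\Hs$ on $\Es$ and $\norm x_\Es=\infty$
elsewhere. The covariance $\cC_m=A_m\cC A_m^*$ is invertible on $\Hs_m$ and
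defines the norm $|y|_m=\norm{\cC_m^{-1/2}y}_\Hs$.

\begin{lemma}[Observation is a contraction]\label{lem:contraction}
For $x\in\Hs$ and $y\in\Hs_m$,
\[
 \norm y_\Hs\le C_A\norm\cC^{1/2}|y|_m,\qquad
 |A_mx|_m\le\norm x_\Es,\qquad
 \lim_{m\to\infty}|A_mx|_m=\norm x_\Es\in[0,\infty].
\]
\end{lemma}

\begin{proof}
The first bound follows from $\norm{\cC_m}\le C_A^2\norm\cC$. The map
$Q=\cC_m^{-1/2}A_m\cC^{1/2}$ satisfies $QQ^*=I$ on $\Hs_m$, which gives the
second. It also shows that $A_mx=A_m\cC^{1/2}f_m$ for
$f_m=Q^*\cC_m^{-1/2}A_mx$, with $\norm{f_m}_\Hs=|A_mx|_m$. If
$M=\liminf|A_mx|_m$ is finite, a subsequence of $f_m$ converges weakly to some
$f$ with $\norm f_\Hs\le M$. Since $\cC^{1/2}$ is compact, passing to the limit
gives $x=\cC^{1/2}f$. Hence $\norm x_\Es\le M$.
\end{proof}

\subsection{The sampler in whitened variables}

A grid is a sequence $0=t_0<\dots<t_N=T\le1$. We start \eqref{eq:euler} at
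$\widehat X_0=A_mX_0$ and write $\widehat\mu_T^m=\Law(\widehat X_N)$.

Fix $m$ and identify $(\Hs_m,|\cdot|_m)$ with Euclidean space $\R^d$. Then
$Z=A_mX_0$ is standard Gaussian, with density $\phi$. Let $\nu$ be the law of
$X=A_mX_1$. For $s=t/(1-t)$ we have $A_mX_t/(1-t)=Y_s$, where $Y_s=sX+Z$. We
call $Y_s$ the observation at level $s$. Its density and the posterior of $X$
are
\[
 p_s(w)=\int\phi(w-sx)\,\nu(\dd x),\qquad
 \pi_{s,w}(\dd x)=\frac{\phi(w-sx)}{p_s(w)}\,\nu(\dd x).
\]
Let $D_s(w)$ and $\Sigma_s(w)$ be the mean and covariance of $\pi_{s,w}$.
Differentiation gives $\nabla D_s=s\Sigma_s$. The Bayes risk
\[
 e(s)=\Ee|X-D_s(Y_s)|^2=\Ee\tr\Sigma_s(Y_s)
\]
is nonincreasing in $s$.

We use the continuous representative
$v_m^\star(t,x)=\{D_s(x/(1-t))-x\}/(1-t)$. With $s_j=t_j/(1-t_j)$,
$h_j=s_{j+1}-s_j$, and $w_j=\widehat X_j/(1-t_j)$, the scheme becomes
\begin{equation}\label{eq:whitened}
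 w_0=Z,\qquad w_{j+1}=w_j+h_jD_{s_j}(w_j)\quad(t_{j+1}<1).
\end{equation}
If $t_N=1$, the last step returns $\widehat X_N=D_{s_{N-1}}(w_{N-1})$.

\section{Error before the endpoint}\label{sec:tv}

For $\vartheta\ge0$ and a covariance matrix $\Sigma$, let
$b_\vartheta(\Sigma)=\tr[\vartheta^2\Sigma^2(I+\vartheta\Sigma)^{-1}]$. This
quantity measures the stiffness of a step. On average it is paid for by a
decrease of the Bayes risk.

\begin{lemma}[Decrease of the Bayes risk]\label{lem:drop}
For every square-integrable prior $\nu$ and all $s,\vartheta\ge0$,
\[
 \Ee\,b_\vartheta(\Sigma_s(Y_s))
 \le\vartheta\bigl\{e(s)-e\bigl(\sqrt{s^2+\vartheta}\bigr)\bigr\}.
\]
\end{lemma}

\begin{proof}
Let $\vartheta>0$ and $Y'=\sqrt\vartheta X+Z'$, with $Z'$ an independent
standard Gaussian. A rotation turns $(Y_s,Y')$ into an observation at level
$\sqrt{s^2+\vartheta}$ and independent noise. Write $D=D_s(Y_s)$ and
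$\Sigma=\Sigma_s(Y_s)$. Given $Y_s$, the estimator
$D+\sqrt\vartheta\,\Sigma(I+\vartheta\Sigma)^{-1}(Y'-\sqrt\vartheta D)$ has
mean-square error
$\tr[\Sigma(I+\vartheta\Sigma)^{-1}]=\tr\Sigma-b_\vartheta(\Sigma)/\vartheta$.
Its expected error is at least the Bayes risk $e(\sqrt{s^2+\vartheta})$.
\end{proof}

\begin{proposition}[One Euler step]\label{prop:step}
For $s\ge0$ and $h>0$, put
\[
 \tau(s,h)=hs\{e(s)-e(s+h)\}+\tfrac12h^2e(s).
\]
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item The map $F=\mathrm{id}+hD_s$ satisfies
$\TV(F_\#p_s,p_{s+h})\le\tau(s,h)$.
\item Let $f\in C^1(\R^d;\R^d)$, and suppose that $F=\mathrm{id}+h(D_s+f)$ is
injective. With
$\varepsilon^2=\Ee|f(Y_s)|^2+\Ee\norm{\nabla f(Y_s)}_\HS^2$,
\[
 \TV(F_\#p_s,p_{s+h})\le\tfrac32\tau(s,h)+3h\varepsilon .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
In case (i), set $f=0$. Then $\nabla F=I+hs\Sigma_s\succeq I$, so $F$ is
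injective in both cases. Define $q(w)=p_{s+h}(F(w))|\det\nabla F(w)|$. By the
area formula, $F_\#\min(p_s,q)$ is dominated by both $F_\#p_s$ and $p_{s+h}$.
Therefore
\begin{equation}\label{eq:one-sided}
 \TV(F_\#p_s,p_{s+h})\le\int(1-q/p_s)_+\,p_s
 \le\int\min\{1,(\log(p_s/q))_+\}\,p_s .
\end{equation}
Only a lower bound on $q/p_s$ is needed.

Fix $w$, and write $D,\Sigma,f$ for the values at $w$. Since
$F(w)-(s+h)x=(w-sx)-h(x-D-f)$,
\begin{equation}\label{eq:ratio}
 \frac{p_{s+h}(F(w))}{p_s(w)}
 =\int\exp\Bigl(h\inner{w-sx}{x-D-f}-\frac{h^2}2|x-D-f|^2\Bigr)\pi_{s,w}(\dd x).
\end{equation}
Put $M=hs\Sigma$ and $b=b_{hs}(\Sigma)$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
 \log\frac{p_s}q\le\tr M-\log|\det(I+M+h\nabla f)|
 +h\inner{w-sD}f+\frac{h^2}2(\tr\Sigma+|f|^2).
\end{equation}
From $\log(1+x)\ge x-x^2/(1+x)$ we get $\tr M-\log\det(I+M)\le b$. For $f=0$
this yields
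\begin{equation}\label{eq:pointwise}
 \log(p_s/q)\le b+\tfrac12h^2\tr\Sigma .
\end{equation}
Lemma~\ref{lem:drop} and $s^2+hs\le(s+h)^2$ prove (i).

For (ii), let $g=h(|f|^2+\norm{\nabla f}_\HS^2)^{1/2}$, and suppose first that
$g\le1/2$. The matrix $G=h(I+M)^{-1}\nabla f$ has $\norm G_\HS\le g$. The bound
$|\log(1+z)-z|\le|z|^2$ for $|z|\le1/2$ and Schur's eigenvalue inequality give
$\log|\det(I+G)|\ge\tr G-g^2$. Also
\[
 \tr G=h\dv f-h\tr[M(I+M)^{-1}\nabla f]\ge h\dv f-\tfrac12b-\tfrac12g^2,
\]
because $\norm{M(I+M)^{-1}}_\HS^2\le b$. Write
$\Gamma=\inner{w-sD}f-\dv f$. Then \eqref{eq:jensen} implies
\[
 \min\{1,(\log(p_s/q))_+\}\le\tfrac32b+\tfrac12h^2\tr\Sigma+h|\Gamma|+2g,
\]
and this inequality is trivial when $g>1/2$. Finally,
$\Gamma(Y_s)=\Ee[\inner Z{f(Y_s)}-\dv f(Y_s)\mid Y_s]$. A vector field $a$ in
the Gaussian Sobolev space $W^{1,2}$ satisfies
\[
 \Ee\bigl(\inner Z{a(Z)}-\dv a(Z)\bigr)^2
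 \le\Ee|a(Z)|^2+\Ee\norm{\nabla a(Z)}_\HS^2
\]
\cite[Proposition~1.3.1]{nualart}. Apply this to $a=f(sX+\cdot)$,
conditionally on $X$, to get $\Ee|\Gamma(Y_s)|\le\varepsilon$. Since
$\Ee g\le h\varepsilon$, (ii) follows.
\end{proof}

\begin{theorem}[Total variation bound]\label{thm:tv}
For every mesh and every grid with $T<1$,
\begin{equation}\label{eq:tv}
 \TV(\widehat\mu_T^m,\mu_T^m)\le\sum_{j<N}\tau(s_j,h_j)
 \le\tfrac32\,s_N\max_jh_j\;\Ee\norm{X_1}_\Es^2 .
\end{equation}
On the uniform grid $t_j=jT/N$,
\begin{equation}\label{eq:tv-uniform}
 \sup_m\TV(\widehat\mu_T^m,\mu_T^m)
 \le\frac{3T^2}{2(1-T)^3}\,\frac{\Ee\norm{X_1}_\Es^2}N .
\end{equation}
\end{theorem}

\begin{proof}
Pushforward does not increase total variation, so the errors in
Proposition~\ref{prop:step}(i) add. The differences $e(s_j)-e(s_{j+1})$ sum to
at most $e(0)$, and the steps $h_j$ sum to $s_N$. Lemma~\ref{lem:contraction}
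gives $e(0)\le\Ee\norm{X_1}_\Es^2$. On the uniform grid,
$h_j\le T/\{N(1-T)^2\}$.
\end{proof}

\begin{corollary}[Information bound]\label{cor:information}
Suppose that $s_{j+1}=(1+\eta)s_j$ for $1\le j<N$, where $0<\eta\le1$. Let
$\mathcal I$ be the mutual information between $A_mX_1$ and $A_mX_T$. Then
\[
 \TV(\widehat\mu_T^m,\mu_T^m)\le\tfrac12s_1^2e(0)+4\eta\,\mathcal I .
\]
\end{corollary}

\begin{proof}
The first term is $\tau(0,s_1)$. The I-MMSE identity
$\mathcal I=\int_0^{s_N}s\,e(s)\,\dd s$ \cite{guo} gives
\[
 \Theta:=\sum_{j=1}^{N-1}(s_j^2-s_{j-1}^2)e(s_j)\le2\mathcal I .
\]
Summation by parts bounds
$\sum_{j\ge1}h_js_j\{e(s_j)-e(s_{j+1})\}$ by $\eta\Theta$. Since
$s_j^2-s_{j-1}^2\ge\eta s_j^2/2$, we also have
$\frac12\sum_{j\ge1}h_j^2e(s_j)\le\eta\Theta$.
\end{proof}

The information is at most $\frac d2\log(1+s_N^2e(0)/d)$. It is also at most
$\log n+s_N^2\epsilon^2/2$ if $n$ balls of radius $\epsilon$ cover the support
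of $\nu$. For exact velocities, the corollary therefore gives the orders $d/N$
and $k/N$ of \cite{lwcc,liang,tang}, up to logarithms and with explicit
constants.

\subsection{Learned fields}

Let $\widehat v_m(t_j,\cdot)$ be $C^1$ fields on $\Hs_m$, and let
$\widetilde\mu_T^m$ be the law obtained by using them in \eqref{eq:euler}. Set
\[
 \mathfrak E^2=\frac1N\sum_{j<N}\Ee\Bigl[
 \bigl(|\widehat v_m-v_m^\star|_m^2
 +\norm{\nabla(\widehat v_m-v_m^\star)}_\HS^2\bigr)(t_j,A_mX_{t_j})\Bigr],
\]
where the Hilbert--Schmidt norm is that of $(\Hs_m,|\cdot|_m)$.

\begin{corollary}[End-to-end bound]\label{cor:learned}
Use the uniform grid with $T<1$. If each $\widehat v_m(t_j,\cdot)$ has Lipschitz
constant less than $N/T$ in the norm of $\Hs$, then
\[
 \TV(\widetilde\mu_T^m,\mu_T^m)\le\omega:=
 \frac{9T^2\,\Ee\norm{X_1}_\Es^2}{4(1-T)^3N}+\frac{3T}{1-T}\,\mathfrak E .
\]
If $\norm{X_1}_\Hs\le B_0$ and $\Pi$ is the projection onto the ball of radius
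$B_0$, then
\[
 W_2(\Pi_\#\widetilde\mu_T^m,\mu_1)
 \le\bigl(\Ee\norm{A_mX_T-X_1}_\Hs^2\bigr)^{1/2}+2B_0\sqrt\omega .
\]
\end{corollary}

\begin{proof}
The Lipschitz condition serves only to make each step injective. Apply
Proposition~\ref{prop:step}(ii) with
$f(w)=(1-t_j)(\widehat v_m-v_m^\star)(t_j,(1-t_j)w)$. Then use
$h_j(1-t_j)\le T/\{N(1-T)\}$ and Cauchy--Schwarz. For the second bound, pass
through $\Pi_\#\mu_T^m$, noting that $\Pi$ is $1$-Lipschitz and fixes $X_1$.
\end{proof}

\section{When mesh-independent convergence is possible}

Let $\Vs$ be a separable Banach space continuously embedded in $\Hs$, and let
$\mathcal P_\Vs$ be the set of laws on its closed unit ball.

\begin{theorem}[Equivalence]\label{thm:equivalence}
The following statements are equivalent.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item $\Vs\subset\Es$.
\item For each $T<1$, the uniform grid gives
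$\sup_{\mu_1\in\mathcal P_\Vs}\sup_m\TV(\widehat\mu_T^m,\mu_T^m)=O(1/N)$.
\item There are $N$-step grids ending at $T=1$ for which
$\sup_{\mu_1\in\mathcal P_\Vs}\sup_mW_1(\widehat\mu_1^m,\mu_1^m)=O(N^{-1/3})$.
\item For each two-point law in $\mathcal P_\Vs$, there are $T\in(0,1]$ and a
sequence of grids ending at $T$ along which
$\sup_mW_1(\widehat\mu_T^m,\mu_T^m)\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i). By the closed graph theorem, $\norm x_\Es\le B\norm x_\Vs$ for some
$B$, and \eqref{eq:tv-uniform} gives (ii). For (iii), take $S=N^{1/3}$,
$s_j=jS/(N-1)$ for $j<N$, and $t_N=1$. By \eqref{eq:tv}, the laws of $w_{N-1}$
and $Y_S$ differ by $O(S^2/N)$ in total variation. The values of $D_S$ are
bounded in $\Hs$, uniformly in $m$. Comparison with the estimator $Y_S/S$ gives
$\Ee\norm{D_S(Y_S)-X}_\Hs^2\le C_A^2\tr\cC/S^2$. This proves (iii).

The output of the sampler is $(1-T)A_mX_0$ plus $T$ times a convex combination
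of posterior means. Its second moment is therefore bounded uniformly in $m$
and in the grid. Hence (ii) implies (iv). Clearly (iii) implies (iv).

Suppose that (i) fails. Choose $g\in\Vs\setminus\Es$ with $\norm g_\Vs=1$, let
$\mu_1=\frac23\delta_0+\frac13\delta_g$, and fix any grid.
Lemma~\ref{lem:contraction} gives $L_m:=|A_mg|_m\to\infty$. Let $q_j$ be the
posterior weight of $A_mg$ at step $j$, so that $q_0=1/3$. For $j\ge1$,
\[
 \widehat X_j=(1-t_j)A_mX_0+t_j\xi_jA_mg,
\]
where $\xi_j$ is an average of $q_0,\dots,q_{j-1}$ with weights that depend
only on the grid. For $1\le j<N$,
\[
 \log\frac{q_j}{1-q_j}=-\log2+s_jL_m\zeta_m+s_j^2L_m^2\bigl(\xi_j-\tfrac12\bigr),
 \qquad\zeta_m\sim\mathcal N(0,1).
\]
By induction, $q_j\to0$ in probability as $m\to\infty$ for each $j\ge1$. Thus
$\widehat\mu_T^m$ converges in $W_1$ to $\Law((1-T)X_0+T\xi g)$ for some
deterministic $\xi\in[0,1/3]$, while $\mu_T^m\to\Law(X_T)$. The two limits have
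different covariances. Their distance is continuous in $\xi$, so it has a
positive lower bound that does not depend on the grid. Hence (iv) fails.
\end{proof}

\begin{remark}
For $T=1$ and $N\ge2$, the limit in this example is $\delta_0$: refining the
mesh erases a mode of mass $1/3$. The theorem concerns regularity classes.
Particular laws outside $\Es$, such as $\mathcal N(0,c\,\cC)$, can still be
sampled uniformly in the mesh.
\end{remark}

\section{Convergence at the endpoint}\label{sec:endpoint}

We now take $T=1$ and use the power grid
\begin{equation}\label{eq:grid}
 t_j=1-(1-j/N)^\rho,\qquad\rho\ge1,\quad N\ge3.
\end{equation}
The uniform grid is the case $\rho=1$.

\begin{assumption}[Polynomial widths]\label{ass:widths}
There are $B,r>0$ and subspaces $\Es_n\subset\Es$ with $\dim\Es_n\le n$ such
that, almost surely,
\[
 \operatorname{dist}_\Es(X_1,\Es_n)\le B(n+1)^{-r}\qquad(n\ge0).
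\]
\end{assumption}

In this section $C$ denotes constants that depend only on $B,r,\rho$, and the
exponent $p$. Put
\[
 \ell=\log N,\qquad\gamma=\frac{2r}{2r+1},\qquad\delta(s)=s^{-\gamma}.
\]
Taking $n=0$ shows that $\nu$ lives on the ball of radius $B$. For $s\ge1$,
take $n=\lfloor s^{2/(2r+1)}\rfloor$, and let $P_s$ be the orthogonal
projection of $\R^d$ onto $A_m\Es_n$. By Lemma~\ref{lem:contraction},
\begin{equation}\label{eq:projection}
 \max\{1,\operatorname{rank}P_s\}\le s^2\delta(s)^2,\qquad
 |(I-P_s)x|\le B\delta(s)\quad(x\in\operatorname{supp}\nu).
\end{equation}
Since $1+s_j=\{N/(N-j)\}^\rho$, for $j\le N-2$ we have
\begin{equation}\label{eq:steps}
 h_j\le C(1+s_j)^{1+1/\rho}/N,\qquad1+s_{j+1}\le2^\rho(1+s_j).
\end{equation}

For $k<N$, let $V_k$ be the output of the sampler when it is restarted at step
$k$ from the exact state $w_k=Y_{s_k}$. Thus $V_0\sim\widehat\mu_1^m$, and
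$|V_k|\le B$ for all $k$. We compare the laws of $V_0,V_1,\dots$ in turn.

\subsection{An energy inequality}

Fix $1\le k<N$. Put $\sigma_j=1/s_j$, $\sigma_N=0$, and
$\theta_j=1-\sigma_{j+1}/\sigma_j\in(0,1]$. Along the run restarted at step
$k$, write $w_j=Z+s_ja_j$. Let $\pi_j=\pi_{s_j,w_j}$, with mean $\bar x_j$, and
let $K_j=\KL(\pi_j\|\nu)$, which is finite because $\nu$ has bounded support.
Then \eqref{eq:whitened} and the last step read
\begin{equation}\label{eq:average}
 a_k=X,\qquad a_{j+1}=a_j+\theta_j(\bar x_j-a_j),\qquad a_N=V_k .
\end{equation}
Sums in this subsection run over $k\le j<N$, and $g_j=|\bar x_j-a_j|$.

\begin{lemma}[Energy inequality]\label{lem:energy}
For every realization of $(X,Z)$ and every probability measure
$\pi^\circ\ll\nu$, with mean $\bar x^\circ$,
\[
 \sum_j\theta_j\bigl(\tfrac12g_j^2+\sigma_j^2K_j\bigr)
 \le\frac12\int|x-X|^2\,\pi^\circ(\dd x)+\sigma_k^2\KL(\pi^\circ\|\nu)
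 +\sum_j\theta_j\sigma_j\inner Z{\bar x_j-\bar x^\circ}.
\]
\end{lemma}

\begin{proof}
For $k\le j\le N$, define
$\mathcal E_j(\pi)=\frac12\int|x-a_j|^2\pi(\dd x)+\sigma_j^2\KL(\pi\|\nu)$.
The density of $\pi_j$ with respect to $\nu$ is proportional to
$\exp(s_j\inner Zx-\frac12s_j^2|x-a_j|^2)$. By the Gibbs variational principle,
$\pi_j$ minimizes $\mathcal E_j(\pi)-\sigma_j\int\inner Zx\pi(\dd x)$. With the
convention $\pi_{k-1}=\pi^\circ$, this gives
\[
 \mathcal E_j(\pi_j)\le\mathcal E_j(\pi_{j-1})
 +\sigma_j\inner Z{\bar x_j-\bar x_{j-1}}.
\]
Passing from $j$ to $j+1$ multiplies both $|\bar x_j-a_j|$ and $\sigma_j$ by
$1-\theta_j$ when $\pi_j$ is held fixed. Therefore
\[
 \mathcal E_j(\pi_j)-\mathcal E_{j+1}(\pi_j)
 =\theta_j(2-\theta_j)\bigl(\tfrac12g_j^2+\sigma_j^2K_j\bigr).
\]
Sum these relations, and use $2-\theta_j\ge1$ and $\mathcal E_N\ge0$. Summation
by parts, with $\sigma_j-\sigma_{j+1}=\theta_j\sigma_j$ and $\sigma_N=0$, puts
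the noise terms in the stated form.
\end{proof}

The inequality is deterministic and places no restriction on the step sizes.
It confines the sampler whatever the law of the later iterates may be.

\begin{lemma}[Confinement]\label{lem:confinement}
Under Assumption~\ref{ass:widths}, if $k<N$ and $s_k\ge1$, then
\[
 \Pp\bigl(|V_k-X|>C\ell\,\delta(s_k)\bigr)\le4N^{-2}.
\]
\end{lemma}

\begin{proof}
Write $\delta_j=\delta(s_j)$, $\delta_N=0$, and $P_j=P_{s_j}$. Outside an event
of probability $3N^{-2}$, for all $k\le j<N$ and both signs,
\begin{equation}\label{eq:noise-event}
 |P_jZ|\le4\sqrt\ell\,s_j\delta_j,\qquad
 \log\int e^{\pm2s_j\inner Z{(I-P_j)x}}\nu(\dd x)\le2B^2s_j^2\delta_j^2+3\ell .
\end{equation}
The first bound is Gaussian concentration with \eqref{eq:projection}. The
second is Markov's inequality, since the integral has expectation at most
$\exp(2B^2s_j^2\delta_j^2)$.

Cover the ball of radius $B$ in the range of $P_k$ by balls of radius
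$\delta_k$. This partitions $\operatorname{supp}\nu$ into at most
$n_*=(1+2B/\delta_k)^{\operatorname{rank}P_k}$ Borel cells of diameter at most
$C\delta_k$. As $s_k\le N^\rho$, we have $\log n_*\le C\ell s_k^2\delta_k^2$.
Outside an event of probability $N^{-2}$, the cell containing $X$ has mass at
least $N^{-2}/n_*$. Let $\pi^\circ$ be $\nu$ conditioned on that cell, and let
$K^\circ=\KL(\pi^\circ\|\nu)$. Then
\begin{equation}\label{eq:trial}
 |\bar x^\circ-X|\le C\delta_k,\qquad
 \int|x-X|^2\pi^\circ(\dd x)+\sigma_k^2K^\circ\le C\ell\delta_k^2 .
\end{equation}

Assume \eqref{eq:noise-event} and \eqref{eq:trial}. The entropy inequality
$\int\psi\,\dd\pi\le\KL(\pi\|\nu)+\log\int e^\psi\dd\nu$ holds for every $\pi$,
including measures that depend on $Z$. Apply it to $\pi_j$ and $\pi^\circ$ with
$\psi(x)=\pm2s_j\inner Z{(I-P_j)x}$, and use Cauchy--Schwarz on the range of
$P_j$. This gives
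\begin{equation}\label{eq:noise}
 \sigma_j\inner Z{\bar x_j-\bar x^\circ}
 \le4\sqrt\ell\,\delta_j|\bar x_j-\bar x^\circ|
 +\tfrac12\sigma_j^2(K_j+K^\circ)+C\ell\delta_j^2 .
\end{equation}
Concavity of $x\mapsto x^\gamma$ gives
$\gamma\theta_j\delta_j\le\delta_j-\delta_{j+1}$. Hence
\[
 \sum_{j\ge i}\theta_j\delta_j\le\delta_i/\gamma,\qquad
 \sum_j\theta_j\delta_j^2\le\delta_k^2/\gamma .
\]
Also $\sum_j\theta_j\sigma_j^2\le\sigma_k^2$. By \eqref{eq:average},
$|\bar x_j-\bar x^\circ|\le g_j+\sum_{k\le i<j}\theta_ig_i+C\delta_k$.
Exchanging the order of summation and applying Young's inequality, we obtain
\[
 4\sqrt\ell\sum_j\theta_j\delta_j|\bar x_j-\bar x^\circ|
 \le C\sqrt\ell\Bigl(\sum_j\theta_j\delta_jg_j+\delta_k^2\Bigr)
 \le\frac14\sum_j\theta_jg_j^2+C\ell\delta_k^2 .
\]
Insert this bound, \eqref{eq:trial}, and \eqref{eq:noise} into
Lemma~\ref{lem:energy}. The terms in $g_j^2$ and $K_j$ are absorbed on the
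left, so $\sum_j\theta_jg_j^2\le C\ell\delta_k^2$. Finally,
$\sum_j\theta_j\le1+\log(s_{N-1}/s_k)\le C\ell$, and Cauchy--Schwarz gives
$|V_k-X|\le\sum_j\theta_jg_j\le C\ell\delta_k$.
\end{proof}

\subsection{Local repair of misplaced mass}

A total variation bound counts misplaced mass but does not say how far it has
to be moved. We show that excess and deficit balance each other after
conditioning on a coarser observation.

Fix $s_*>0$. For $s\ge2s_*$, put $\kappa=s_*/s$ and
\[
 U_s=\kappa Y_s+\sqrt{1-\kappa^2}\,Z',
\]
where $Z'$ is an independent standard Gaussian. For each such $s$, the pair
$(X,U_s)$ has the law of $(X,Y_{s_*})$. Let $e_u(s)$ be the Bayes risk for the
prior $\pi_{s_*,u}$ at level $\sqrt{s^2-s_*^2}$. It is nonincreasing in $s$ and
at most $\tr\Sigma_{s_*}(u)$.

\begin{lemma}[Conditional one-step bound]\label{lem:conditional}
For $F=\mathrm{id}+hD_s$ and every $u\in\R^d$,
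\[
 \TV\bigl(\Law(F(Y_s)\mid U_s=u),\Law(Y_{s+h}\mid U_s=u)\bigr)
 \le hs\{e_u(s)-e_u(s+h)\}+h^2e_u(s).
\]
\end{lemma}

\begin{proof}
Let $\varphi$ be the density of $\mathcal N(0,(1-\kappa^2)I)$. The pair
$(Y_s,U_s)$ has density $p_s(w)\varphi(u-\kappa w)$. Since $Y_s=Y_{s+h}-hX$,
the density of $(Y_{s+h},U_s)$ at the point $(F(w),u)$ is
\[
 \int\phi\bigl(F(w)-(s+h)x\bigr)\,
 \varphi\bigl(u-\kappa w+\kappa h(x-D_s(w))\bigr)\,\nu(\dd x).
\]
The ratio of the second density to the first is \eqref{eq:ratio} with $f=0$ and
the additional exponent
\[
 -\frac{\kappa h}{1-\kappa^2}\inner{u-\kappa w}{x-D}
 -\frac{\kappa^2h^2}{2(1-\kappa^2)}|x-D|^2 .
\]
Under $\pi_{s,w}$ the first term has mean zero, and the second has mean at
least $-\frac12h^2\tr\Sigma$. Both pairs have the same second marginal. The
argument for \eqref{eq:one-sided} and \eqref{eq:pointwise}, applied at fixed
$u$, therefore bounds the conditional total variation by
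\[
 \Ee\bigl[b_{hs}(\Sigma_s(Y_s))+h^2\tr\Sigma_s(Y_s)\bigm|U_s=u\bigr].
\]
The variable $U'=\sqrt{1-\kappa^2}\,Y_s-\kappa Z'$ is an observation of $X$ at
level $\sqrt{s^2-s_*^2}$, and its noise is independent of $(X,U_s)$. The
posterior of $X$ given $(U_s,U')$ equals its posterior given $Y_s$. Thus, given
$U_s=u$, the matrix $\Sigma_s(Y_s)$ is the posterior covariance for the prior
$\pi_{s_*,u}$ at that level. Apply Lemma~\ref{lem:drop} to this prior with
$\vartheta=hs$.
\end{proof}

The local errors of many steps could line up and carry mass a long way. The
next lemma rules this out when their total mass is small for most values of
$u$.

\begin{lemma}[Local exchange]\label{lem:exchange}
Let $u$ range over a probability space with law $\mathsf P$, and let all
measures below live on a Euclidean ball of radius $B$. Let $\alpha^u,\beta^u$
be probability kernels with averages $\alpha,\beta$. Suppose that
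\[
 \alpha-\beta=\int(\omega_+^u-\omega_-^u)\,\mathsf P(\dd u),
\]
where $\omega_\pm^u$ are nonnegative kernels with the same mass $M(u)$. Let
$G_u$ be a measurable family of sets of diameter at most $\Delta$. If
$\epsilon>0$ and
\[
 \int\bigl\{(\alpha^u+\beta^u+\omega_+^u+\omega_-^u)(G_u^c)
 +(M(u)-\epsilon)_+\bigr\}\,\mathsf P(\dd u)\le\zeta,
\]
then $W_p(\alpha,\beta)\le2\{\epsilon\Delta^p+2(2B)^p\zeta\}^{1/p}$ in the
Euclidean norm.
\end{lemma}

\begin{proof}
If $\epsilon\ge1$, use the coupling
$\int\alpha^u\otimes\beta^u\,\mathsf P(\dd u)$. Let $\epsilon<1$, and put
$\widetilde\omega_\pm^u=\omega_\pm^u+(\epsilon-M(u))_+\alpha^u$. These measures
have mass $\max\{M(u),\epsilon\}$. Their averages $\widetilde\omega_\pm$ have
mass $\epsilon'=\epsilon+\int(M-\epsilon)_+\dd\mathsf P$, and
\[
 \mu:=\frac{\alpha+\widetilde\omega_-}{1+\epsilon'}
 =\frac{\beta+\widetilde\omega_+}{1+\epsilon'}.
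\]
Consequently $W_p^p(\alpha,\mu)$ is at most the cost of any transport from
$\epsilon'\alpha$ to $\widetilde\omega_-$. For each $u$, couple
$\epsilon\alpha^u$ independently with the multiple of $\widetilde\omega_-^u$
that has mass $\epsilon$. Couple the remaining mass $\epsilon'-\epsilon$
arbitrarily. Pairs with both points in $G_u$ cost at most $\epsilon\Delta^p$ in
total. All other pairs have total mass at most
\[
 \int\bigl\{2\epsilon\,\alpha^u(G_u^c)+\omega_-^u(G_u^c)
 +(M(u)-\epsilon)_+\bigr\}\mathsf P(\dd u)\le2\zeta .
\]
Hence $W_p^p(\alpha,\mu)\le\epsilon\Delta^p+2(2B)^p\zeta$. The same argument
bounds $W_p^p(\beta,\mu)$.
\end{proof}

\subsection{The rate}

\begin{theorem}[Mesh-independent rate at the endpoint]\label{thm:endpoint}
Let Assumption~\ref{ass:widths} hold, let $1\le p<\infty$, and use the grid
\eqref{eq:grid}. There is a constant $C=C(B,r,\rho,p)$ such that
\begin{equation}\label{eq:main}
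 \sup_mW_p(\widehat\mu_1^m,\mu_1^m)
 \le C\,C_A\norm\cC^{1/2}\,(\log N)^3\,N^{-\min\{1/p,\lambda\}},
 \qquad\lambda=\frac{2r\rho}{2r+1+2\rho}.
\end{equation}
The bound also holds for the Wasserstein distance of the norm $|\cdot|_m$,
without the factor $C_A\norm\cC^{1/2}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:contraction}, it suffices to work in the whitened norm. Put
$\chi=2-2\gamma+1/\rho$, so that $\lambda=\gamma/\chi$ and $1/\chi<\rho$. We
may assume that $N$ is large enough for $2\le N^{1/\chi}\le s_{N-1}$. Let $J_0$
be the first index with $s_{J_0}\ge2$, and let $J$ be the first with
$s_J\ge N^{1/\chi}$. Write $\alpha_j=\Law(V_j)$.

\emph{The two ends.}
By \eqref{eq:steps} and Proposition~\ref{prop:step},
$\TV(\alpha_0,\alpha_{J_0})\le\sum_{j<J_0}\tau(s_j,h_j)\le C/N$. Together with
Lemma~\ref{lem:confinement} at $k=J$, this gives
\begin{equation}\label{eq:ends}
 W_p(\alpha_0,\alpha_{J_0})+W_p(\alpha_J,\nu)\le CN^{-1/p}+C\ell N^{-\lambda}.
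\end{equation}

\emph{A dyadic block.}
Let $R\ge2$ be a power of two. Suppose that the set
$\{j<J:R\le s_j<2R\}$ is nonempty, and write it as $\{k,\dots,k'-1\}$. Then
$R<N^{1/\chi}$. Take $s_*=R/2$ and $\mathsf P=\Law(Y_{s_*})$. For $j$ in the
block, put
\[
 \alpha_j^u=\Law(V_j\mid U_{s_j}=u),\qquad
 \beta_j^u=\Law(V_{j+1}\mid U_{s_j}=u),\qquad
 \omega_\pm^u=\sum_{j=k}^{k'-1}(\alpha_j^u-\beta_j^u)_\pm .
\]
Every $U_{s_j}$ has law $\mathsf P$, so the averages telescope:
\[
 \int(\omega_+^u-\omega_-^u)\,\mathsf P(\dd u)=\alpha_k-\alpha_{k'} .
\]
The variables $V_j$ and $V_{j+1}$ are the images of
$Y_{s_j}+h_jD_{s_j}(Y_{s_j})$ and $Y_{s_{j+1}}$ under the same map.
Lemma~\ref{lem:conditional} and \eqref{eq:steps} therefore bound the common
mass of $\omega_\pm^u$:
\begin{equation}\label{eq:mass}
 M(u)\le\sum_{j=k}^{k'-1}
 \bigl[h_js_j\{e_u(s_j)-e_u(s_{j+1})\}+h_j^2e_u(s_j)\bigr]
 \le\frac{CR^{2+1/\rho}}N\tr\Sigma_{s_*}(u).
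\end{equation}
We also have the trivial bound $M(u)\le N$.

Let $c(u)=P_{s_*}u/s_*$ and $\Xi=|X-c(Y_{s_*})|^2/\delta(s_*)^2$. By
\eqref{eq:projection}, $\Xi\le B^2+|P_{s_*}Z|^2/\{s_*\delta(s_*)\}^2$ and
$\Ee e^{\Xi/4}\le C$. By Jensen's inequality, $\Ee[\Xi\mid Y_{s_*}]$ obeys the
same exponential bound. Hence each of these two variables exceeds $8\ell$ with
probability at most $CN^{-2}$. Moreover,
$\tr\Sigma_{s_*}(Y_{s_*})\le\delta(s_*)^2\,\Ee[\Xi\mid Y_{s_*}]$. It follows
from \eqref{eq:mass} that
\[
 \int(M-\epsilon)_+\,\dd\mathsf P\le C/N
 \qquad\text{for}\quad\epsilon=C\ell R^\chi/N .
\]

Let $G_u$ be the ball with center $c(u)$ and radius $C\ell R^{-\gamma}$.
Lemma~\ref{lem:confinement} and the bound on $\Xi$ show that $V_j$ and
$V_{j+1}$ both lie in $G_{U_{s_j}}$, except with probability $CN^{-2}$. Since
$\omega_+^u\le\sum_j\alpha_j^u$ and $\omega_-^u\le\sum_j\beta_j^u$,
Lemma~\ref{lem:exchange} applies with $\alpha^u=\alpha_k^u$,
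$\beta^u=\beta_{k'-1}^u$, and $\zeta=C/N$. It gives
\[
 W_p(\alpha_k,\alpha_{k'})
 \le C\ell^2(R^\chi/N)^{1/p}R^{-\gamma}+CN^{-1/p}
 \le C\ell^2N^{-\min\{1/p,\lambda\}}.
\]
The last inequality holds because a power of $R$ is largest at an end of the
interval $[1,N^{1/\chi}]$. At most $C\ell$ blocks lie between $J_0$ and $J$.
Summing over them and adding \eqref{eq:ends} completes the proof.
\end{proof}

\begin{remark}[White noise]
The proof uses only the first two inequalities of
Lemma~\ref{lem:contraction}. It therefore also applies when each mesh is given
the source $\mathcal N(0,A_mA_m^*)$, which corresponds to $\cC=I$. In that case
Assumption~\ref{ass:widths} concerns the ordinary widths of the data in $\Hs$.
\end{remark}

\section{Tests of sharpness}

\subsection{Two atoms}

\begin{proposition}[The exponent $1/p$ is optimal]\label{prop:two-point}
Let $\mu_1=\frac23\delta_g+\frac13\delta_{-g}$ with $g\in\Hs$. There is an
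absolute constant $c>0$ such that every $N$-step grid ending at $1$ satisfies
\[
 W_p(\widehat\mu_1^m,\mu_1^m)\ge c\,\norm{A_mg}_\Hs\,N^{-1/p}
 \qquad(m\ge1,\ p\ge1).
\]
\end{proposition}

\begin{proof}
Assume $A_mg\ne0$. The output is a multiple of $A_mg$. After rescaling $s$, we
may therefore take $d=1$ and $X=\pm1$, so that
$D_s(w)=\tanh(\frac12\log2+sw)$. If $s_{N-1}<1$, then on the event $|Z|\le1$
the output has modulus at most $\tanh3$, and the error is bounded below by a
constant. Assume now that $s_{N-1}\ge1$.

Let $\psi(s)$ be the $1/3$-quantile of $Y_s$. Differentiating its defining
equation gives $\psi'=D_s(\psi)$, and then
$\psi''=(1-\psi'^2)(\psi+s\psi')$. Let $\overline\Phi$ be the Gaussian tail
function. With $y=-\psi(s)$, the defining equation is
$2\overline\Phi(s+y)=\overline\Phi(s-y)$, so $y>0$. In terms of the Mills ratio
$\mathsf M=\overline\Phi/\phi$, which is decreasing,
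\[
 \psi'(s)=\frac{\mathsf M(s-y)-\mathsf M(s+y)}{\mathsf M(s-y)+\mathsf M(s+y)}>0 .
\]
The function $x\mathsf M(x)$ is nonpositive for $x\le0$. For $x>0$ it equals
$\int_0^\infty e^{-u-u^2/(2x^2)}\dd u$, which is positive and strictly
increasing. Hence $(s-y)\mathsf M(s-y)<(s+y)\mathsf M(s+y)$, that is,
$s\psi'<y$. Thus $\psi''<0$ on $[0,\infty)$, and $\psi''\le-2c_0$ on $[0,1]$
for some $c_0\in(0,1)$.

If $w_j\ge\psi(s_j)$, then monotonicity of $D_{s_j}$ and concavity of $\psi$
preserve this inequality at all later nodes. The output is then at least
$\psi'(s_{N-1})>0$. We claim that such a node exists whenever
$Z\ge\psi(0)-c_0/(3N)$.

Let $w(s)$ be the piecewise linear interpolant of the iterates, and let
$\Delta=\psi-w$. Suppose that $\Delta(s_j)>0$ at all nodes $s_j<1$. At those
nodes $D_{s_j}$ is $1$-Lipschitz. With $l_j=\min\{s_{j+1},1\}-s_j$,
\[
 \Delta(s_j+l_j)\le(1+l_j)\Delta(s_j)-c_0l_j^2 .
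\]
The $l_j$ sum to $1$, so $\Delta(1)\le3\Delta(0)-c_0/N\le0$. The function
$\Delta$ is concave on each step. It is therefore nonpositive at the first node
$s_j\ge1$, which proves the claim.

The output is thus positive with probability at least $2/3+c/N$. In any
coupling, mass $c/N$ must travel from $(0,1)$ to $-1$.
\end{proof}

\subsection{A bounded embedding that is not compact}

\begin{proposition}[Compactness is necessary on power grids]\label{prop:compact}
Let $\Vs$ be a separable Hilbert space whose embedding in $\Es$ is bounded but
not compact. For every $\rho\ge1$, the grids \eqref{eq:grid} satisfy
\[
 \liminf_{N\to\infty}\ \sup_{\mu_1\in\mathcal P_\Vs}\ \sup_m\
 W_1(\widehat\mu_1^m,\mu_1^m)>0 .
\]
\end{proposition}

\begin{proof}
By the spectral theorem, there is $\epsilon>0$ such that
$\norm x_\Es\ge2\epsilon\norm x_\Vs$ on an infinite-dimensional subspace. In
that subspace choose $\Es$-orthonormal vectors $g_0,g_1,\dots$ with
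$\inner{g_0}{g_i}_\Hs=0$ for $i\ge1$. Let $\eta\in(0,1)$ be a constant fixed
below, and put
\[
 S=s_{N-1},\quad n=\lfloor\epsilon^2S^2/\eta\rfloor,\quad
 a=\sqrt\eta/S,\quad a'=\sqrt{3/4}\,a,\quad c=\epsilon\sqrt\eta/10 .
\]
Let $\mu_1$ be the equal mixture of the laws of $a\sum_{i=1}^n\xi_ig_i$ and
$cg_0+a'\sum_{i=1}^n\xi_ig_i$, where the $\xi_i$ are independent uniform signs.
Then $\mu_1\in\mathcal P_\Vs$. By Lemma~\ref{lem:contraction} and polarization,
the whitened Gram matrix of $A_mg_0,\dots,A_mg_n$ tends to $I$ as $m\to\infty$.
The law of the output coefficients depends continuously on that matrix. We may
therefore run the sampler in orthonormal coordinates $0,\dots,n$.

For $i\ge1$, coordinate $i$ of $D_s(w)$ is a convex combination of
$a\tanh(saw^i)$ and $a'\tanh(sa'w^i)$. Its modulus is at most $sa^2|w^i|$.
Since $s_{N-2}\le S/2$,
\[
 2\sum_{j\le N-2}h_js_j=S^2-\sum_{j\le N-2}h_j^2\le\tfrac34S^2,
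 \qquad\text{so}\qquad|w_{N-1}^i|\le e^{3\eta/8}|Z^i| .
\]
Also $w_{N-1}^0\ge Z^0$. The function
$G(x)=\log\cosh(\sqrt\eta\,x)-\log\cosh(\sqrt{3\eta/4}\,x)-\eta/8$ is
increasing in $|x|$. At the last node, the log posterior odds of the first
component are therefore at most
\[
 cS|Z^0|+\tfrac12c^2S^2+\sum_{i=1}^nG(e^{3\eta/8}Z^i).
\]
From $\log\cosh x=x^2/2-x^4/12+O(x^6)$ we get
$\Ee G(e^{3\eta/8}Z^1)=-\eta^2/64+O(\eta^3)$. Fix $\eta$ so that this mean is
at most $-\eta^2/80$. As $n\eta^2\sim100c^2S^2$, the law of large numbers makes
the sum at most $-c^2S^2$ with probability tending to one. The coefficient of
$g_0$ in the output thus tends to $c$ in probability as $N\to\infty$. Its mean
under $\mu_1$ is $c/2$. Testing against
$\inner\cdot{g_0}_\Hs/\norm{g_0}_\Hs$ bounds the lower limit from below by
$c\norm{g_0}_\Hs/2$.
\end{proof}

\subsection{The Sobolev scale}

Take $\Hs=\ell^2$, $\cC e_k=k^{-2\beta}e_k$ with $\beta>1/2$, and data in the
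ball $\sum_kk^{2\alpha}x_k^2\le1$ with $\alpha>0$. Put $r=\alpha-\beta$. For
$r>0$, Assumption~\ref{ass:widths} holds with $B=1$. If $A_m$ keeps the first
$m$ coordinates, then every law on this ball satisfies
\[
 W_2(\widehat\mu_1^m,\mu_1)\le m^{-\alpha}+C(\log N)^3N^{-\min\{1/2,\lambda\}},
\]
with no relation required between $m$ and $N$. Table~\ref{tab:scale} collects
the cases.

\begin{table}[ht]
\centering
\caption{Error of the Euler sampler in the worst case over meshes and over laws
on a Sobolev ball. Here $r$ is the regularity in excess of the Cameron--Martin
space.}
\label{tab:scale}
\small
\begin{tabular}{@{}lp{.57\linewidth}l@{}}
\toprule
Regularity & Behavior & Reference\\
\midrule
$r<0$ & no convergence, for any grids and any $T$
 & Thm.~\ref{thm:equivalence}\\
$r=0$ & $\TV=O(1/N)$ for $T<1$; no convergence at $T=1$ on power grids
 & Thm.~\ref{thm:tv}, Prop.~\ref{prop:compact}\\
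$0<r\le1/2$ & $W_2=O(N^{-r'})$ for any $r'<r$, with $\rho$ large
 & Thm.~\ref{thm:endpoint}\\
$r>1/2$ & $W_2=\widetilde\Theta(N^{-1/2})$ if $\rho\ge(2r+1)/(4r-2)$
 & Thm.~\ref{thm:endpoint}, Prop.~\ref{prop:two-point}\\
$r>1$ & $W_1=\widetilde\Theta(N^{-1})$ if $\rho\ge(2r+1)/(2r-2)$
 & Thm.~\ref{thm:endpoint}, Prop.~\ref{prop:two-point}\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

For an independent Gaussian source, the worst-case behavior of the Euler
sampler is governed by the regularity of the data relative to the noise. If
the regularity space is not contained in the Cameron--Martin space, mesh
refinement can destroy modes. With enough excess regularity,
Theorem~\ref{thm:endpoint} gives the best exponent available even in one
dimension. This supports choosing a source that is rougher than the data.

Three questions remain open. We do not know the sharp exponent for $0<r<1/p$,
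and we have not tried to optimize the logarithms.
Proposition~\ref{prop:compact} shows that compactness is necessary on power
grids, whereas our sufficient condition asks for polynomial decay of the
widths. Finally, Theorem~\ref{thm:endpoint} concerns the population velocity.
Our bound for learned fields stops before the endpoint and involves the error
in the derivative. Carrying the optimal rate over to a learned field would
require an analogue of Lemma~\ref{lem:confinement} for that field, which the
architecture might be able to enforce.

\begin{thebibliography}{99}\small
\bibitem{benton} J. Benton, V. De Bortoli, A. Doucet, and G. Deligiannidis,
\emph{Nearly $d$-linear convergence bounds for diffusion models via stochastic
localization}, ICLR, 2024.
\bibitem{settling} F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang, and M. S. Zhang,
\emph{Settling the query complexity of diffusion model sampling},
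arXiv:2612.31494, 2026.
\bibitem{ccdr} F. Chen, S. Chewi, C. Daskalakis, and A. Rakhlin,
\emph{High-accuracy sampling for diffusion models and log-concave
distributions}, arXiv:2602.01338, 2026.
\bibitem{elalaoui} A. El Alaoui and A. Montanari, \emph{An
information-theoretic view of stochastic localization}, IEEE Trans. Inform.
Theory, 68 (2022).
\bibitem{gatmiry} K. Gatmiry, S. Chen, and A. Salim, \emph{High-accuracy and
dimension-free sampling with diffusions}, arXiv:2601.10708, 2026.
\bibitem{guo} D. Guo, S. Shamai, and S. Verd\'u, \emph{Mutual information and
minimum mean-square error in Gaussian channels}, IEEE Trans. Inform. Theory,
51 (2005).
\bibitem{karras} T. Karras, M. Aittala, T. Aila, and S. Laine,
\emph{Elucidating the design space of diffusion-based generative models},
NeurIPS, 2022.
\bibitem{kerrigan} G. Kerrigan, G. Migliorini, and P. Smyth, \emph{Functional
flow matching}, AISTATS, 2024.
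\bibitem{lwcc} G. Li, Y. Wei, Y. Chi, and Y. Chen, \emph{A sharp convergence
theory for the probability flow ODEs of diffusion models}, arXiv:2408.02320,
2024.
\bibitem{liyan} G. Li and Y. Yan, \emph{$O(d/T)$ convergence theory for
diffusion probabilistic models under minimal assumptions}, ICLR, 2025.
\bibitem{liang} J. Liang, Z. Huang, and Y. Chen, \emph{Low-dimensional
adaptation of diffusion models: Convergence in total variation},
arXiv:2501.12982, 2025.
\bibitem{lim} J. H. Lim, N. B. Kovachki, R. Baptista, et al.,
\emph{Score-based diffusion models in function space}, arXiv:2302.07400, 2023.
\bibitem{lipman} Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, and M. Le,
\emph{Flow matching for generative modeling}, ICLR, 2023.
\bibitem{liu} X. Liu, C. Gong, and Q. Liu, \emph{Flow straight and fast:
Learning to generate and transfer data with rectified flow}, ICLR, 2023.
\bibitem{neal} R. M. Neal and G. E. Hinton, \emph{A view of the EM algorithm
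that justifies incremental, sparse, and other variants}, in Learning in
Graphical Models, Kluwer, 1998.
\bibitem{nualart} D. Nualart, \emph{The Malliavin Calculus and Related Topics},
2nd ed., Springer, 2006.
\bibitem{pidstrigach} J. Pidstrigach, Y. Marzouk, S. Reich, and S. Wang,
\emph{Infinite-dimensional diffusion models}, J. Mach. Learn. Res., 25 (2024).
\bibitem{shikhman} L. J. Shikhman, \emph{Discretization and statistical
consistency of functional flow matching}, arXiv:2608.04531, 2026.
\bibitem{ddim} J. Song, C. Meng, and S. Ermon, \emph{Denoising diffusion
implicit models}, ICLR, 2021.
\bibitem{stephanovitch} A. St\'ephanovitch, \emph{Lipschitz regularity in flow
matching and diffusion models: Sharp sampling rates and functional
inequalities}, arXiv:2604.06065, 2026.
\bibitem{tang} J. Tang and Y. Yan, \emph{Adaptivity and convergence of
probability flow ODEs in diffusion generative models}, arXiv:2501.18863, 2025.
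\bibitem{zhangscott} J. Zhang and C. Scott, \emph{Flow straight and fast in
Hilbert space: Functional rectified flow}, arXiv:2509.10384, 2025.
\bibitem{tzhang} T. Zhang, \emph{From $\varepsilon$-entropy to KL-entropy:
Analysis of minimum information complexity density estimation}, Ann. Statist.,
34 (2006).
\bibitem{zhou} Y. Zhou, L. Zheng, Y. Chen, and G. Li, \emph{Flow matching from
non-Gaussian sources: A theory of efficient sampling}, arXiv:2611.26407, 2026.
\end{thebibliography}

\end{document}
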